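\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\newtheorem{ther}{Theorem}
\newcommand{\aeff}{\alpha_{\mathrm{eff}}}

\title{SGD with memory: a short proof of the loss asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question about mini-batch SGD on quadratic problems with power-law spectrum is how sampling noise changes the decay of the loss. Yarotsky and Velikanov answered it for stationary algorithms with any finite memory: they expanded the loss in signal and noise propagators and found its exact asymptotics in the signal- and noise-dominated phases. We give a short proof of their theorem in its most general form. We erase the longest propagator from each term of the expansion and apply dominated convergence once. This treats both phases, their common boundary and non-summable signals together, with no induction and no preliminary lemmas on resolvents or convolution powers. We also derive the resulting phase diagram and give a short proof, free of computer algebra, that memory-1 algorithms can make the loss constant arbitrarily small.
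\end{abstract}

\section{Introduction}

Quadratic problems with power-law spectrum are a standard model for the training of kernel methods and wide neural networks. In this model the eigenvalues $\lambda_k$ of the Hessian and the eigencomponents $c_k$ of the optimal solution satisfy
\begin{equation}\label{eq:pow}
\lambda_k\sim\Lambda k^{-\nu}\quad(k\to\infty),\qquad
\sum_{k:\lambda_k<\lambda}\lambda_kc_k^2\sim Q\lambda^{\zeta}\quad(\lambda\to0),
\end{equation}
with positive $\Lambda,Q,\nu,\zeta$. Stable plain SGD then converges at the rate $O(t^{-\zeta})$ in the \emph{signal-dominated} phase $\zeta<2-\frac1\nu$, and at the rate $O(t^{1/\nu-2})$ in the \emph{noise-dominated} phase $\zeta>2-\frac1\nu$ \citep{berthier,varre,vky}.

\citet{yv}, cited below as YV, proved that stationary algorithms with any finite number $M$ of auxiliary vectors have the same two phases, and they computed the leading constants. Their central result is Theorem 3, whose general form is Theorem 8. It converts the asymptotics of scalar sequences called \emph{propagators} into the asymptotics of the loss. Their phase diagram and their acceleration of the loss constant both rest on it, as does the later work of \citet{corner}.

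The proof in YV occupies three appendices. It bounds a resolvent through a binomial expansion of a truncated kernel, builds a separate chain of approximations for each phase, and then passes to the general form, again phase by phase. Renewal theory gives a shorter route, the shortest we know in the literature (see Sec.~\ref{sec:related}). There one finds the asymptotics of each convolution power of the noise propagator, proves a bound uniform in the power, and sums by dominated convergence. Two further convolutions then remain to be analyzed, one of them with a signal that is not summable when $\zeta\le1$. We show that the dominated convergence step is enough on its own, provided that the sum is indexed differently.

\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{One limit for all regimes.} We prove Theorems 3 and 8 of YV under their original hypotheses (Theorem~\ref{th:main}). The proof is in Sec.~\ref{sec:mainproof}. It needs only the expansion \eqref{eq:exp} and can be read independently of the rest of the paper. It gives one formula for both phases and for the boundary between them.
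\item \textbf{The phase diagram.} For completeness, we derive the expansion and the asymptotics of the propagators (Theorem~\ref{th:prop}). This part follows YV in condensed form.
\item \textbf{Acceleration with memory 1.} We replace a computer calculation in YV by a telescoping sum (Theorem~\ref{th:m1}). Their acceleration theorem then follows from one two-sided estimate (Theorem~\ref{th:acc}).
\end{enumerate}
No result of YV is used in the proofs.

\section{The setting}

We minimize $L(\mathbf w)=\frac12\langle\mathbf w-\mathbf w_*,\mathbf H(\mathbf w-\mathbf w_*)\rangle$ on a Hilbert space. The Hessian $\mathbf H$ has positive eigenvalues $\lambda_k\searrow0$, and $c_k$ are the coordinates of $\mathbf w_*$ in its eigenbasis. We assume that $\sum_k\lambda_k^2$ and $\sum_k\lambda_kc_k^2$ are finite.

A stationary memory-$M$ algorithm keeps a column $\mathbf u_t$ of $M$ auxiliary vectors. It starts at $\mathbf w_0=0$, $\mathbf u_0=0$ and makes the steps
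\[
\mathbf w_{t+1}=\mathbf w_t-\alpha\mathbf G_t+\mathbf b^T\mathbf u_t,\qquad
\mathbf u_{t+1}=\mathbf c\,\mathbf G_t+D\mathbf u_t.
\]
Here $\alpha\in\mathbb R$, $\mathbf a,\mathbf b,\mathbf c\in\mathbb R^M$, $D\in\mathbb R^{M\times M}$, and $\mathbf G_t$ is the gradient at $\mathbf w_t+\mathbf a^T\mathbf u_t$ estimated on a fresh batch of size $|B|$. Like YV, we use the spectrally expressible noise model of \citet{vky}, which has parameters $\tau_1\ge0$ and $\tau_2$. With $\Delta=\mathbf w_t+\mathbf a^T\mathbf u_t-\mathbf w_*$, the conditional mean of $\mathbf G_t$ in this model is $\mathbf H\Delta$, and its conditional covariance is
\[
\tfrac1{|B|}\big(\tau_1\langle\Delta,\mathbf H\Delta\rangle\mathbf H-\tau_2\,\mathbf H\Delta\otimes\mathbf H\Delta\big).
\]
We study the mean loss $L_t=\mathbb E L(\mathbf w_t)$, and we also write $L'_t=\mathbb E L(\mathbf w_t+\mathbf a^T\mathbf u_t)$.

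\section{Loss expansion for SGD with memory}

\paragraph{Second moments.} Put
\[
\mathbf e=\begin{pmatrix}1\\0\end{pmatrix},\quad
\mathbf e'=\begin{pmatrix}1\\\mathbf a\end{pmatrix},\quad
\mathbf d=\begin{pmatrix}-\alpha\\\mathbf c\end{pmatrix},\quad
S_\lambda=\begin{pmatrix}1&\mathbf b^T\\0&D\end{pmatrix}+\lambda\,\mathbf d\,\mathbf e'^T,
\]
and define a linear map on $(1+M)\times(1+M)$ matrices by
\[
A_\lambda[Z]=S_\lambda ZS_\lambda^T-\tfrac{\tau_2}{|B|}\lambda^2(\mathbf e'^TZ\mathbf e')\,\mathbf d\mathbf d^T.
\]
One step of the algorithm multiplies the $k$-th eigencomponent of $(\mathbf w_t-\mathbf w_*,\mathbf u_t)$ by $S_{\lambda_k}$ and adds a conditionally centered multiple of $\mathbf d$. The second-moment matrix $Z_{k,t}$ of this component therefore satisfies
\begin{equation}\label{eq:Z}
Z_{k,t+1}=A_{\lambda_k}[Z_{k,t}]+\tfrac{2\tau_1}{|B|}\lambda_kL'_t\,\mathbf d\mathbf d^T,\qquad Z_{k,0}=c_k^2\,\mathbf e\mathbf e^T.
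\end{equation}
The losses are given by $2L_t=\sum_k\lambda_k\mathbf e^TZ_{k,t}\mathbf e$ and $2L'_t=\sum_k\lambda_k\mathbf e'^TZ_{k,t}\mathbf e'$.

\paragraph{Propagators.} For $t\ge1$ the \emph{signal} and \emph{noise propagators} are
\begin{equation}\label{eq:props}
V_t=\sum_k\lambda_kc_k^2\;\mathbf e^TA_{\lambda_k}^{t-1}[\mathbf e\mathbf e^T]\,\mathbf e,\qquad
U_t=\frac{\tau_1}{|B|}\sum_k\lambda_k^2\;\mathbf e^TA_{\lambda_k}^{t-1}[\mathbf d\mathbf d^T]\,\mathbf e.
\end{equation}
Replacing the two outer vectors $\mathbf e$ by $\mathbf e'$ defines $V'_t$ and $U'_t$. Unrolling \eqref{eq:Z} gives
\begin{equation}\label{eq:renewal}
L_t=\tfrac12V_{t+1}+\sum_{s=1}^tU_sL'_{t-s},\qquad
L'_t=\tfrac12V'_{t+1}+\sum_{s=1}^tU'_sL'_{t-s}.
\end{equation}
Call a tuple $\mathbf s=(s_0,\ldots,s_m)$ of positive integers, with any $m\ge0$, a \emph{configuration}, and let $|\mathbf s|=s_0+\dots+s_m$. Repeated substitution in \eqref{eq:renewal} yields
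\begin{equation}\label{eq:exp}
2L_{t-1}=\sum_{|\mathbf s|=t}W(\mathbf s),\qquad
W(\mathbf s)=\begin{cases}V_{s_0},&m=0,\\ V'_{s_0}U'_{s_1}\cdots U'_{s_{m-1}}U_{s_m},&m\ge1.\end{cases}
\end{equation}
This is the expansion in Theorem 2 of YV, written in terms of the lengths of the time intervals instead of their endpoints.

\section{Convergence of stationary memory-$M$ SGD}

\paragraph{The main theorem.} As in YV, the propagators are assumed to be nonnegative from now on. This is automatic if $\tau_2\le0$, because $A_\lambda$ then maps positive semi-definite matrices to positive semi-definite ones. For a sequence $X_t\ge0$ we write $X_\Sigma=\sum_{t\ge1}X_t$.

\begin{ther}[\ref{sec:mainproof}]\label{th:main}
Let $U_t,U'_t,V_t,V'_t$ be arbitrary nonnegative sequences, and define $L_t$ by \eqref{eq:exp}.
\begin{enumerate}
\item \textbf{[Convergence]} Assume $U'_\Sigma<1$ and $U_\Sigma<\infty$. If $V_t$ and $V'_t$ are bounded, so is $L_t$. If they tend to $0$, so does $L_t$.
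\item \textbf{[Divergence]} If $U'_\Sigma>1$ and neither $V'$ nor $U$ is identically zero, then $L_t$ is unbounded.
\item \textbf{[Power-law regimes]} Assume $U'_\Sigma<1$ and $U_t,U'_t=O(t^{-\eta})$ with $\eta>1$. Assume also that for some $\xi\in[0,\eta]$ and $C_V,C_U\in[0,\infty)$
\[
t^\xi V_t,\;t^\xi V'_t\to C_V,\qquad t^\xi U_t,\;t^\xi U'_t\to C_U.
\]
Then
\begin{equation}\label{eq:main}
\lim_{t\to\infty}t^\xi L_t=\frac12\Big(C_V+\frac{V'_\Sigma C_U}{1-U'_\Sigma}\Big)\Big(1+\frac{U_\Sigma}{1-U'_\Sigma}\Big).
\end{equation}
\end{enumerate}
\end{ther}

If $C_U=0$, the product $V'_\Sigma C_U$ is read as $0$. If $C_U>0$, then necessarily $\xi=\eta>1$, so $V'_\Sigma$ is finite.

Items 1 and 2 are the first two statements of Theorem 8 in YV. Its other two statements are the following cases of item 3, both with $U'_\Sigma<1$.
\begin{itemize}
\item \textbf{Signal-dominated regime.} Let $V_t,V'_t\sim C_Vt^{-\xi_V}$ with $\xi_V>0$, and let $U_t,U'_t=O(t^{-\xi_U})$ with $\xi_U>\max(\xi_V,1)$. Taking $\xi=\xi_V$, $\eta=\xi_U$ and $C_U=0$ gives
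\begin{equation}\label{eq:signal}
L_t\sim\frac{(1-U'_\Sigma+U_\Sigma)\,C_V}{2(1-U'_\Sigma)}\,t^{-\xi_V}.
\end{equation}
\item \textbf{Noise-dominated regime.} Let $U_t,U'_t\sim C_Ut^{-\xi_U}$ and $V_t,V'_t=O(t^{-\xi_V})$ with $\xi_V>\xi_U>1$. Taking $\xi=\eta=\xi_U$ and $C_V=0$ gives
\begin{equation}\label{eq:noise}
L_t\sim\frac{(1-U'_\Sigma+U_\Sigma)\,V'_\Sigma C_U}{2(1-U'_\Sigma)^2}\,t^{-\xi_U}.
\end{equation}
\end{itemize}
Theorem 3 of YV is the case $U=U'$, $V=V'$.

YV interpret these formulas as the contribution of configurations with one long propagator. Our proof uses the fact that every configuration has a longest propagator, of length at least $t/(m+1)$. If we erase that length and keep the others, the sum \eqref{eq:exp} runs over a set that does not depend on $t$. Its terms have evident limits and a common summable majorant, so there are no error terms to estimate. The first bracket in \eqref{eq:main} collects the longest propagator and everything before it, and the second collects everything after it.

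\paragraph{The phase diagram.} A linear map is \emph{strictly stable} if its spectrum lies in the open unit disc. For strictly stable $D$, the \emph{effective learning rate} is $\aeff=\alpha-\mathbf b^T(1-D)^{-1}\mathbf c$. The next result is Theorem 5 of YV.

\begin{ther}[\ref{sec:propproof}]\label{th:prop}
Let $D$ and all $A_\lambda$ with $0<\lambda\le\lambda_1$ be strictly stable, and let $\aeff>0$. If \eqref{eq:pow} holds with $\nu>\frac12$, then the propagators \eqref{eq:props} satisfy
\[
t^\zeta V_t\to\frac{Q\,\Gamma(\zeta+1)}{(2\aeff)^{\zeta}},\qquad
t^{2-1/\nu}U_t\to\frac{\tau_1(\aeff\Lambda)^{1/\nu}\,\Gamma(2-1/\nu)}{2^{2-1/\nu}\,|B|\,\nu},
\]
and $V'_t,U'_t$ have the same respective limits.
\end{ther}

For $\nu>1$ and $U'_\Sigma<1$, formula \eqref{eq:main} thus applies with $\eta=2-\frac1\nu$ and $\xi=\min(\zeta,\eta)$, whatever the memory size. On the line $\zeta=2-\frac1\nu$, which \eqref{eq:signal} and \eqref{eq:noise} leave out, the two leading terms add up. For $\frac12<\nu\le1$ and $\tau_1>0$ we have $U'_\Sigma=\infty$, and the loss is unbounded.

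\section{Acceleration of memory-$1$ algorithms}

Let $M=1$ and $\tau_2=0$, so that $A_\lambda=S_\lambda\otimes S_\lambda$ and
\[
U'_\Sigma=\frac{\tau_1}{|B|}\sum_k\lambda_k^2R_{\lambda_k},\qquad R_\lambda=\sum_{t\ge0}(\mathbf e'^TS_\lambda^t\mathbf d)^2.
\]
With $\delta=1-D$, the characteristic polynomial of $S_\lambda$ is
\begin{equation}\label{eq:chi}
\chi(x)=(x-1)(x-1+\delta)-\lambda q(x),\qquad q(x)=bc-\alpha(x-1+\delta)+ac(x-1).
\end{equation}
Assume $\delta\ne0$, so that $\aeff=\alpha-bc/\delta$ and $q(1)=-\delta\aeff$. We use the parameters $\delta$, $\aeff$ and $q_0=q(0)$ of YV, and abbreviate
\[
\gamma=q(-1)=2q_0+\delta\aeff.
\]
Every such triple $(\delta,\aeff,q_0)$ is realized by $a=0$, $b=1$, $\alpha=q_0+\delta\aeff$, $c=\delta(\alpha-\aeff)$.

\begin{ther}[\ref{sec:m1proof}]\label{th:m1}\leavevmode
\begin{enumerate}
\item $D$ and all $S_\lambda$ with $0<\lambda\le\lambda_{\max}$ are strictly stable exactly when
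\begin{equation}\label{eq:stab}
0<\delta<2,\qquad\aeff>0,\qquad\delta+\lambda_{\max}q_0>0,\qquad\lambda_{\max}\gamma<4-2\delta.
\end{equation}
\item If $S_\lambda$ is strictly stable, then
\begin{equation}\label{eq:R}
R_\lambda=\frac1{2(\delta+\lambda q_0)}\Big(\frac{\delta\aeff}{\lambda}+\frac{\gamma^2}{4-2\delta-\lambda\gamma}\Big).
\end{equation}
\end{enumerate}
\end{ther}

These are items 1 and 3 of Theorem 6 in YV, where $R_\lambda$ appears as a single fraction found by computer algebra. In the form \eqref{eq:R}, the first summand alone decides whether the noise stays bounded as $\aeff\to\infty$. The spectrum then enters only through the function
\[
F(\varepsilon)=\sum_k\min(\lambda_k,\varepsilon).
\]

\begin{ther}[\ref{sec:accproof}]\label{th:acc}
Let $\sum_k\lambda_k<\infty$ and $\lambda_1<\lambda_{\max}=1$. Consider sequences of parameters that satisfy \eqref{eq:stab} and have $\aeff\to\infty$.
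\begin{enumerate}
\item Every such sequence has $\delta\to0$. The sum $\sum_k\lambda_k^2R_{\lambda_k}$ stays bounded if and only if $q_0>0$ eventually and $\aeff F(\delta/q_0)=O(1)$. The last condition is equivalent to the pair
\begin{equation}\label{eq:pair}
\sum_{k:\lambda_k\le\delta/q_0}\lambda_k=O\Big(\frac1{\aeff}\Big),\qquad
\#\Big\{k:\frac\delta{q_0}<\lambda_k<\frac{\delta\aeff}{q_0^2}\Big\}=O\Big(\frac{q_0}{\delta\aeff}\Big).
\end{equation}
\item For every spectrum as above there is such a sequence with $\sum_k\lambda_k^2R_{\lambda_k}\to0$. If $\lambda_k\sim\Lambda k^{-\nu}$ with $\nu>1$, then
\[
\delta\to0,\qquad q_0=\delta^g,\qquad\aeff=\delta^{-h}
\]
gives such a sequence with a bounded sum whenever $0\le g<1$ and $0<h\le h_{\max}=(1-\frac1\nu)(1-g)$. If also $g>0$ and $h<h_{\max}$, the sum tends to $0$, so that eventually $U'_\Sigma<1$ at any batch size.
\end{enumerate}
\end{ther}

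This contains Theorem 7 of YV.\footnote{Their statement omits the eigenvalues equal to $\delta/q_0$ from both conditions \eqref{eq:pair}. Their proof includes them in the first one, and so do we.} In the signal-dominated phase with $a=0$, Theorems~\ref{th:main} and~\ref{th:prop} give $L_t\sim C_Lt^{-\zeta}$ with
\[
C_L=\frac{Q\,\Gamma(\zeta+1)}{2(1-U_\Sigma)(2\aeff)^\zeta}.
\]
Item 2 provides algorithms with $\aeff\to\infty$ and $U_\Sigma\to0$, and hence $C_L\to0$ at a fixed batch size.

\section{Discussion}

The loss asymptotics of stationary SGD with memory follow from passing to the limit term by term in the propagator expansion, once its terms are indexed by their shorter propagators. The power law is used to compare the longest propagator with one of length $t$. This costs a factor polynomial in $m$, which the geometric decay in $m$ absorbs.

The argument gives no rate of convergence in \eqref{eq:main}, and it does not reach the general subexponential kernels of renewal theory. We have also not addressed the time-dependent schedule for which YV heuristically predict an improved exponent.

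\begin{thebibliography}{99}

\bibitem[Appleby and Daniels(2012)]{ad}
J.~A.~D. Appleby and J.~A. Daniels. Necessary and sufficient conditions for periodic decaying resolvents in linear discrete convolution Volterra equations and applications to ARCH($\infty$) processes. arXiv:1202.5573, 2012.

\bibitem[Appleby et~al.(2006)]{agr}
J.~A.~D. Appleby, I.~Gy\H{o}ri, and D.~W. Reynolds. On exact convergence rates for solutions of linear systems of Volterra difference equations. \emph{J. Difference Equ. Appl.}, 12, 2006.

\bibitem[Asmussen et~al.(2003)]{afk}
S.~Asmussen, S.~Foss, and D.~Korshunov. Asymptotics for sums of random variables with local subexponential behaviour. \emph{J. Theoret. Probab.}, 16, 2003. arXiv:1303.4709.

\bibitem[Berthier et~al.(2020)]{berthier}
R.~Berthier, F.~Bach, and P.~Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. \emph{NeurIPS}, 2020.

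\bibitem[Caravenna et~al.(2006)]{cgz}
F.~Caravenna, G.~Giacomin, and L.~Zambotti. Sharp asymptotic behavior for wetting models in (1+1)-dimension. \emph{Electron. J. Probab.}, 11, 2006. arXiv:math/0511376.

\bibitem[Chover et~al.(1973)]{cnw}
J.~Chover, P.~Ney, and S.~Wainger. Functions of probability measures. \emph{J. Analyse Math.}, 26, 1973.

\bibitem[Ferbach et~al.(2025)]{dana}
D.~Ferbach, K.~Everett, G.~Gidel, E.~Paquette, and C.~Paquette. Dimension-adapted momentum outscales SGD. arXiv:2505.16098, 2025.

\bibitem[Giacomin(2007)]{giacomin}
G.~Giacomin. \emph{Random Polymer Models}. Imperial College Press, 2007.

\bibitem[Jury(1964)]{jury}
E.~I. Jury. \emph{Theory and Application of the $z$-Transform Method}. Wiley, 1964.

\bibitem[Kato(1966)]{kato}
T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.

\bibitem[Paquette et~al.(2024)]{phases}
E.~Paquette, C.~Paquette, L.~Xiao, and J.~Pennington. 4+3 phases of compute-optimal neural scaling laws. \emph{NeurIPS}, 2024.

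\bibitem[Stufler(2018)]{stufler}
B.~Stufler. Gibbs partitions: the convergent case. \emph{Random Structures Algorithms}, 53, 2018. arXiv:1609.08859.

\bibitem[Varre et~al.(2021)]{varre}
A.~Varre, L.~Pillaud-Vivien, and N.~Flammarion. Last iterate convergence of SGD for least-squares in the interpolation regime. \emph{NeurIPS}, 2021.

\bibitem[Velikanov et~al.(2023)]{vky}
M.~Velikanov, D.~Kuznedelev, and D.~Yarotsky. A view of mini-batch SGD via generating functions: conditions of convergence, phase transitions, benefit from negative momenta. \emph{ICLR}, 2023.

\bibitem[Wang et~al.(2026)]{wang}
J.-N. Wang, Z.~Huang, K.~Li, Z.~Wang, and L.~Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

\bibitem[Yarotsky(2025)]{corner}
D.~Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.

\bibitem[Yarotsky and Velikanov(2025)]{yv}
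D.~Yarotsky and M.~Velikanov. SGD with memory: fundamental properties and stochastic acceleration. \emph{ICLR}, 2025. arXiv:2410.04228.

\end{thebibliography}

\appendix

\section{Related work}\label{sec:related}

\paragraph{Volterra equations for SGD.} The memory-$M$ framework, the propagators and the picture of one long propagator come from YV. Earlier, \citet{vky} used generating functions to find the asymptotics of weighted partial sums of the loss for SGD with momentum. Equations similar to \eqref{eq:renewal} underlie the scaling laws of \citet{phases}, \citet{dana} and \citet{wang}, which describe the loss up to constant factors.

\paragraph{Defective renewal equations.} For $U'_\Sigma<1$, the second equation in \eqref{eq:renewal} is a defective renewal equation. The asymptotics of its resolvent go back to \citet{cnw}, who used Banach algebras. The usual elementary proof combines the asymptotics of each convolution power, obtained by induction, with a bound uniform in the power. See Corollary 2, Proposition 4 and Theorem 2 of \citet{afk}. For power laws, see \citet[Sec.~3.1]{cgz} and \citet[Appendix A]{giacomin}; these are the proofs closest to ours.

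For $\xi>1$, $U=U'$ and $V=V'$, formula \eqref{eq:main} is a case of a theorem of \citet{agr}, restated as Theorem 2.4 of \citet{ad}. In particular, the boundary formula is already known as a fact about Volterra equations. That theorem requires a summable weight, which excludes $\xi\le1$.

\paragraph{The largest part.} Two ingredients of our proof are familiar. The fact that the largest of $n$ summands is at least $1/n$ of their total is used for Pareto tails by \citet{afk}, in the discussion after their Theorem 2. Deleting the largest component and studying the remainder is standard for Gibbs partitions \citep{stufler}. Our contribution is to use the remainders as the summation index in \eqref{eq:exp}, together with one envelope \eqref{eq:env} for all four propagators, including a non-summable signal. This removes the lemmas on convolution powers, the two subsequent convolutions and the distinction between the phases.

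\paragraph{Second-order recurrences.} The stability test in Sec.~\ref{sec:m1proof} and closed formulas for sums of squares such as $R_\lambda$ are classical in control theory \citep{jury}. \citet{corner} expresses the total noise for general memory as a Parseval integral.

\section{Proof of Theorem \ref{th:main}}\label{sec:mainproof}

\subsection{Part 1 (convergence)}
Set $V'_s=0$ for $s\le0$. Then \eqref{eq:exp} reads
\[
2L_{t-1}=V_t+\sum_{m\ge1}\;\sum_{s_1,\ldots,s_m\ge1}V'_{t-s_1-\dots-s_m}\,U'_{s_1}\cdots U'_{s_{m-1}}U_{s_m}.
\]
The coefficients of $V'$ do not depend on $t$, and their sum $U_\Sigma/(1-U'_\Sigma)$ is finite. This proves the first claim, and dominated convergence proves the second.

\subsection{Part 2 (divergence)}
Write $\widehat X=\sum_{t\ge1}X_tz^t$. Since $U'_\Sigma>1$, we can fix $z\in(0,1)$ with $\widehat U'\ge1$. By \eqref{eq:exp},
\[
\sum_{t\ge1}2L_{t-1}z^t=\widehat V+\widehat V'\,\widehat U\sum_{n\ge0}(\widehat U')^n=\infty,
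\]
so $L_t$ cannot be bounded.

\subsection{Part 3 (power-law regimes)}
A \emph{pattern} is a configuration in which one entry has been replaced by a blank. To a configuration $\mathbf s=(s_0,\ldots,s_m)$ with $|\mathbf s|=t$ we assign the pattern $p$ obtained by blanking its leftmost largest entry $s_j$. For example, $(2,7,1,7)\mapsto(2,\bullet,1,7)$. Since $t$ and $p$ determine $\mathbf s$, we may put $f_t(p)=t^\xi W(\mathbf s)$, with $f_t(p)=0$ for the patterns that do not arise at time $t$. Then
\begin{equation}\label{eq:patterns}
2t^\xi L_{t-1}=\sum_pf_t(p),
\end{equation}
where $p$ runs over all patterns. We apply dominated convergence to this sum.

\paragraph{The majorant.} Let $\phi_s=U'_s+\varepsilon s^{-\eta}$, with $\varepsilon>0$ so small that $\phi_\Sigma<1$. By the hypotheses, there is $K\ge1$ such that for all $s\ge1$
\begin{equation}\label{eq:env}
U'_s\le\phi_s\le Ks^{-\eta},\qquad U_s\le K\phi_s,\qquad V_s,V'_s\le Ks^{\eta-\xi}\phi_s.
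\end{equation}
Since $\eta\ge\xi$ and $s_0\le t\le(m+1)s_j$, we get
\[
f_t(p)\le K^2t^\eta\prod_{i=0}^m\phi_{s_i}\le K^3(m+1)^\eta\prod_{i\ne j}\phi_{s_i}.
\]
The right side depends only on $p$. Its sum over all patterns is $K^3\sum_{m\ge0}(m+1)^{\eta+1}\phi_\Sigma^m<\infty$.

\paragraph{The limit.} Fix $p$, and let $r$ be the sum of its visible entries. For $t>2r$ the number $t-r$ exceeds all of them, so $p$ does arise, with $s_j=t-r$. As $t\to\infty$, $f_t(p)$ therefore tends to the product $W$ with the factor at the blank replaced by $C_V$ if $j=0$, and by $C_U$ if $j\ge1$.

It remains to add up these products. Up to and including the blank, a product has the form $C_V$ or $V'U'\cdots U'C_U$. After the blank, it is empty or has the form $U'\cdots U'U$. Each string $U'\cdots U'$ may have any length $n\ge0$, and the two parts are chosen independently. Hence \eqref{eq:patterns} tends to
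\[
\Big(C_V+\frac{V'_\Sigma C_U}{1-U'_\Sigma}\Big)\Big(1+\frac{U_\Sigma}{1-U'_\Sigma}\Big),
\]
which proves \eqref{eq:main}.\qed

\section{Proof of Theorem \ref{th:prop}}\label{sec:propproof}

\paragraph{The leading eigenvalue.} Let $\boldsymbol\ell^T=(1,\mathbf b^T(1-D)^{-1})$. Then
\[
S_0\mathbf e=\mathbf e,\qquad\boldsymbol\ell^TS_0=\boldsymbol\ell^T,\qquad\boldsymbol\ell^T\mathbf e=\mathbf e'^T\mathbf e=1,\qquad\boldsymbol\ell^T\mathbf d=-\aeff.
\]
As $D$ is strictly stable, $A_0=S_0\otimes S_0$ has the simple eigenvalue $1$ with spectral projector $P_0[Z]=(\boldsymbol\ell^TZ\boldsymbol\ell)\,\mathbf e\mathbf e^T$. Its other eigenvalues lie in the open unit disc.

We use the following textbook fact \citep[Ch.~II, \S\S1--2]{kato}. If a matrix $A_\lambda$ is polynomial in $\lambda$, then an algebraically simple eigenvalue of $A_0$ and its spectral projector extend to an eigenvalue $\mu_\lambda$ and spectral projector $P_\lambda$ of $A_\lambda$, both analytic near $\lambda=0$. Moreover $\dot\mu_0=\Tr(P_0\dot A_0)$, where the dot denotes $d/d\lambda$. In our case $\mu_\lambda$ is real and $\dot A_0[\mathbf e\mathbf e^T]=\mathbf d\mathbf e^T+\mathbf e\mathbf d^T$, so
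\[
\mu_\lambda=1-2\aeff\lambda+O(\lambda^2).
\]

The $t$-th powers of a compact family of strictly stable matrices are uniformly $O(\rho^t)$ for some $\rho<1$, by Cauchy's formula on a circle $|z|=\rho$ enclosing all the spectra. For any small $\lambda_*>0$, this applies to $A_\lambda(1-P_\lambda)$ on $[0,\lambda_*]$ and to $A_\lambda$ on $[\lambda_*,\lambda_1]$. Omitting the factor $\tau_1/|B|$ in $U$ and $U'$, we can thus write each propagator at time $t+1$ as
\begin{equation}\label{eq:int}
\int_{(0,\lambda_*)}\psi(\lambda)\,\mu_\lambda^t\,d\sigma(\lambda)+O(\rho^t).
\end{equation}
Here $\psi$ is continuous, and $\sigma$ is a finite measure with $\sigma((0,\lambda))\sim\kappa\lambda^\theta$ as $\lambda\to0$. The data are
\[
\begin{array}{c|cccc}
&\text{mass contributed to $\sigma$ by }\lambda_k&\psi(0)&\kappa&\theta\\\hline
V,V'&\lambda_kc_k^2&1&Q&\zeta\\
U,U'&\lambda_k^2&\aeff^2&\Lambda^{1/\nu}/(2\nu-1)&2-1/\nu
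\end{array}
\]
For the last row we used $\#\{k:\lambda_k\ge\lambda\}\sim(\Lambda/\lambda)^{1/\nu}$ and $\sum_{k>n}\lambda_k^2\sim\Lambda^2n^{1-2\nu}/(2\nu-1)$.

\paragraph{The spectral sum.} We have $\sigma((0,\lambda))\le C\lambda^\theta$ for all $\lambda>0$. For any $\beta>0$, Fubini's theorem and dominated convergence therefore give
\[
t^\theta\!\int e^{-\beta\lambda t}d\sigma(\lambda)=\int_0^\infty e^{-x}\,t^\theta\sigma\big((0,\tfrac x{\beta t})\big)\,dx\to\kappa\,\Gamma(\theta+1)\beta^{-\theta}.
\]
The range $\lambda\ge\lambda_*$ contributes an exponentially small amount to the left side. Given $0<\beta_-<2\aeff<\beta_+$, we can shrink $\lambda_*$ so that on $(0,\lambda_*)$ we have $e^{-\beta_+\lambda}\le\mu_\lambda\le e^{-\beta_-\lambda}$ and $\psi$ is as close to $\psi(0)$ as we wish. Hence \eqref{eq:int}, multiplied by $t^\theta$, tends to $\psi(0)\,\kappa\,\Gamma(\theta+1)(2\aeff)^{-\theta}$. Since $\Gamma(3-1/\nu)/(2\nu-1)=\Gamma(2-1/\nu)/\nu$, these are the stated limits.\qed

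\section{Proof of Theorem \ref{th:m1}}\label{sec:m1proof}

By \eqref{eq:chi},
\begin{equation}\label{eq:three}
\chi(1)=\lambda\delta\aeff,\qquad\chi(-1)=4-2\delta-\lambda\gamma,\qquad1-\chi(0)=\delta+\lambda q_0.
\end{equation}

\paragraph{Part 1.} Both roots of $\chi$ lie in the open unit disc exactly when the three numbers \eqref{eq:three} are positive. Indeed, if the roots are not real, then $\chi(\pm1)>0$ and $\chi(0)$ is their squared modulus. If they are real, then $\chi(\pm1)>0$ means that they lie in the same component of $\mathbb R\setminus\{\pm1\}$, and $\chi(0)<1$ singles out the component $(-1,1)$.

Strict stability of $D$ means $0<\delta<2$. The last two numbers in \eqref{eq:three} are then positive at $\lambda=0$ and affine in $\lambda$, so it suffices to test them at $\lambda_{\max}$. This gives \eqref{eq:stab}.

\paragraph{Part 2.} Let $y_t=\mathbf e'^TS_\lambda^t\mathbf d$ and $r_t(x)=\mathbf e'^T\adj(x-S_\lambda)S_\lambda^t\mathbf d$, where $\adj$ is the adjugate. The function $r_t$ is affine in $x$ with slope $y_t$. Jacobi's formula for the derivative of a determinant gives $r_0=-\partial_\lambda\chi=q$. The identity $\adj(x-S_\lambda)(x-S_\lambda)=\chi(x)$ gives
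\[
r_{t+1}(x)=x\,r_t(x)-\chi(x)\,y_t.
\]
Squaring this at $x=\pm1$ and using $\chi(1)+\chi(-1)=2+2\chi(0)$, we find
\[
\sum_{x=\pm1}\frac{r_t(x)^2-r_{t+1}(x)^2}{\chi(x)}=\sum_{x=\pm1}\big(2x\,r_t(x)\,y_t-\chi(x)\,y_t^2\big)=2\big(1-\chi(0)\big)y_t^2.
\]
By stability $r_t\to0$, so the sum over $t$ telescopes to
\[
\frac{q(1)^2}{\chi(1)}+\frac{q(-1)^2}{\chi(-1)}=2\big(1-\chi(0)\big)R_\lambda.
\]
Together with \eqref{eq:three}, this is \eqref{eq:R}.\qed

\section{Proof of Theorem \ref{th:acc}}\label{sec:accproof}

\paragraph{Part 1.} By \eqref{eq:stab} we have $q_0>-\delta$ and $\gamma<4-2\delta$. Hence $q_0<2$ and $\delta\aeff=\gamma-2q_0<4$, which forces $\delta\to0$. We may assume $\aeff\ge4$. Then $\delta<1$ and $0<\gamma<4$.

Put $n(\lambda)=\lambda\delta\aeff/(\delta+\lambda q_0)$. For $0<\lambda\le\lambda_1$,
\[
4-2\delta-\lambda\gamma\ge(1-\lambda)(4-2\delta)\ge2(1-\lambda_1),\qquad\frac{\lambda\gamma}{\delta+\lambda q_0}\le n(\lambda)+2,
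\]
so \eqref{eq:R} gives
\[
n(\lambda)\le2\lambda^2R_\lambda\le n(\lambda)+\frac{\lambda\gamma\,(n(\lambda)+2)}{2(1-\lambda_1)}.
\]
Summing over the spectrum, with $N=\sum_kn(\lambda_k)$, we obtain
\begin{equation}\label{eq:sandwich}
N\le2\sum_k\lambda_k^2R_{\lambda_k}\le C(N+\gamma),
\end{equation}
where $C$ depends only on the spectrum. The middle sum is thus bounded exactly when $N$ is.

If $q_0\le0$, then $N\ge\aeff\sum_k\lambda_k$, so boundedness requires $q_0>0$ eventually. If $q_0>0$, put $\varepsilon=\delta/q_0$. Then $n(\lambda)=\aeff\lambda\varepsilon/(\lambda+\varepsilon)$, and so
\begin{equation}\label{eq:NF}
\tfrac12\aeff F(\varepsilon)\le N\le\aeff F(\varepsilon).
\end{equation}
This proves the criterion.

To obtain \eqref{eq:pair}, split the sum $\aeff F(\varepsilon)$ into the ranges $\lambda_k\le\varepsilon$, $\varepsilon<\lambda_k<\varepsilon\aeff/q_0$ and $\lambda_k\ge\varepsilon\aeff/q_0$. Conditions \eqref{eq:pair} say that the first two parts are bounded. The third is always bounded, because its terms are $\aeff\varepsilon\le q_0\lambda_k\le2\lambda_k$.

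\paragraph{Part 2.} We have $F(\varepsilon)\to0$ as $\varepsilon\to0$, and $F(\varepsilon)\ge\varepsilon$ for $\varepsilon\le\lambda_1$. Take $q_0=\varepsilon$, $\delta=\varepsilon^2$ and $\aeff=F(\varepsilon)^{-1/2}$. Then $\aeff\to\infty$ and $\gamma\le2\varepsilon+\varepsilon^{3/2}\to0$, so \eqref{eq:stab} holds for small $\varepsilon$. By \eqref{eq:NF}, $N\le F(\varepsilon)^{1/2}\to0$, and \eqref{eq:sandwich} gives the first claim.

For the power-law spectrum, splitting the sum $F(\varepsilon)$ at $k=\varepsilon^{-1/\nu}$ gives $F(\varepsilon)=O(\varepsilon^{1-1/\nu})$. With $q_0=\delta^g$ and $\aeff=\delta^{-h}$ we have $\varepsilon=\delta^{1-g}$, and therefore
\[
N=O(\delta^{h_{\max}-h}),\qquad\gamma=2\delta^g+\delta^{1-h}\le2+o(1).
\]
So \eqref{eq:stab} holds for small $\delta$, and the right side of \eqref{eq:sandwich} is bounded. It tends to $0$ when $g>0$ and $h<h_{\max}$.\qed

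\end{document}
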